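# Reasoning on Graph Generating Dependencies with Edit Distance: Recognizing Edit Distance Matrices Is NEXP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph Generating Dependencies (GGDs) constrain property values through distance thresholds, and reasoning on them requires a test of whether such constraints can hold together. We study this test for the unit-cost edit distance. Its most basic case asks whether a given integer matrix lists the pairwise edit distances of some strings. We prove that, over every alphabet with at least two letters, this problem is NEXP-complete when the entries are written in binary and NP-complete when they are written in unary. The same bounds hold for arbitrary sets of edit distance constraints. As a consequence, with binary thresholds, satisfiability is NEXP-hard for a single GGD that has one vertex and generates nothing. The main tool is a rigidity theorem: the distances among O(log M) strings force a family of strings of length up to M, apart from common padding, reversal and renaming of letters.

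## 1. Introduction

Dependencies that compare values by similarity are a common way to describe data containing misspellings. Graph Generating Dependencies (GGDs) [2] bring such comparisons to property graphs. A GGD relates two graph patterns and attaches to each a set of *differential constraints*, which compare distances between property values with thresholds.

Shimomura, Yakovets and Fletcher [1] study satisfiability and implication for GGDs with a Chase procedure. Each Chase step checks that the constraints collected so far are *feasible*, meaning that some values satisfy them. Their analysis treats this check as a polynomial-time test on pairs of constraints. Their implementation and experiments use, among other functions, the edit distance.

As an example, a GGD may prescribe how many edits separate the legal name, the birth name and the aliases of a person. Before enforcing it, we would like to know whether any strings have these distances. The triangle inequality is necessary, but it is not sufficient (Example 1). This leads to our question: *how hard is it to decide whether a table of numbers is a table of edit distances?*

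For Euclidean distance the corresponding problem is in P, and for Hamming distance it is NP-complete. We show that edit distance is much harder.

- Recognizing edit distance matrices is NEXP-complete for binary entries and NP-complete for unary entries. This holds over every alphabet with at least two letters, and also for feasibility in general (Theorem 2).
- Over each finite alphabet with at least two letters, if constants are allowed, feasibility stays NEXP-complete for one fixed list of constraints whose binary thresholds are the only input (Theorem 3).
- With binary thresholds, satisfiability and implication for GGDs lie outside both NP and coNP, unconditionally, even when no vertex or edge is generated (Theorem 4).

The NEXP-hard instances use exponentially large thresholds. For small thresholds, the unary bound is the relevant one.

## 2. Related Work

We compare our results with work on dependencies, on distance matrices and on string constraints.

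### 2.1. Dependencies and Distance Matrices

Differential constraints come from the differential dependencies of Song and Chen [3], and were carried to graphs in [4, 2]. In these formalisms the distance function is a parameter.

Realizing a matrix in a given metric is a classical problem [5]. Schoenberg's criterion solves the Euclidean case. The problem is NP-complete for Hamming distance [6] and for ℓ₁ [7]. For Hamming distance with binary entries, membership in NP follows from [8]. For edit distance, Andoni et al. [9] realized particular metrics in order to prove distortion lower bounds. We know of no earlier classification of the recognition problem.

### 2.2. String Constraints

Finding one string within a given edit distance of several given strings is NP-complete [10]. Epifanio et al. [12] prove NEXP-completeness for a different problem, namely computing a weighted distance whose multi-letter operations are part of the input.

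The work closest in spirit is that of Halfon, Schnoebelen and Zetzsche [11]. They show that the existential theory of the subsequence order, which is NP-complete without constants, is undecidable with constants. Distances to constants can express subsequence constraints on strings of known length. A matrix poses two further difficulties. It has no constants, so the strings must locate themselves. It also has no missing entries, so a reduction must predict every distance without knowing the solution.

We use several earlier ideas. Lemma 1 applies the kernel of Das et al. [14] to many strings at once. Ruth and Lladser [13] identify strings by their distances to two-run strings, as we do in Lemma 3, and they determine the automorphisms of Levenshtein graphs. Our hardness proof starts from the tiling problem of Gottesman and Irani [15]. It passes through a finite form of Motzkin's problem on missing differences [17], using Sidon-type codes as Codenotti, Gerace and Vigna [16] did for circulant graphs.

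## 3. Preliminaries

Let Γ be a finite or countable alphabet containing distinct letters $a$ and $b$. We write $\varepsilon$ for the empty string and $|x|_c$ for the number of letters $c$ in $x$. A **run** is a maximal block of equal letters. Intervals $[i,j]$ consist of integers.

The **edit distance** $d(x,y)$ is the least number of insertions, deletions and substitutions that turn $x$ into $y$. Equivalently, it is the least cost of an alignment. Two letters are *matched* if they are aligned and equal. We use the following standard facts.

- **(E1)** $d(uxv,uyv)=d(x,y)$. Reversal and renaming of letters also preserve $d$.
- **(E2)** $d(x_1x_2,y)$ is the minimum of $d(x_1,y_1)+d(x_2,y_2)$ over all factorizations $y=y_1y_2$.
- **(E3)** An edit changes the length, and each letter count, by at most one. Moreover, $d(x,y)=|x|-|y|$ if and only if $y$ is a subsequence of $x$.
- **(E4)** An alignment costs at least the number of unmatched letters in either string. If it matches positions $i$ and $j$, it costs at least $|i-j|$. Over $\{a,b\}$, it costs at least the number of unmatched $b$'s in the two strings together.
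- **(E5)** $d(x,c^h)\ge |x|-\min(h,|x|_c)$, with equality if $h\le|x|$.

The edit distance of two run-length encoded strings is computable in time polynomial in the size of the encodings [18]. All our reductions are polynomial-time many-one reductions.

## 4. Edit Constraints: Syntax and Semantics

A **GGD** has the form $Q_s[\bar x],\phi_s\to Q_t[\bar x,\bar y],\phi_t$. It holds in a property graph if every match of the pattern $Q_s$ that satisfies $\phi_s$ extends to a match of $Q_t$ that satisfies $\phi_t$.

An **edit constraint** has one of the forms
$$d(x.A,\;x'.A')\bowtie t\qquad\text{or}\qquad d(x.A,\;w)\bowtie t,$$
where $w\in\Gamma^*$ is a constant, $t\ge0$ is an integer, and ${\bowtie}\in\{=,\ne,<,\le,>,\ge\}$. We regard each term $x.A$ as a variable over $\Gamma^*$. A set of edit constraints is **feasible** if some assignment satisfies all of them.

An integer matrix Δ is **realizable** if there are $x_1,\dots,x_n\in\Gamma^*$ with $d(x_i,x_j)=\Delta_{ij}$ for all $i,j$. This is the case of feasibility with no constants and one equality for each pair of variables.

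## 5. Properties of Edit Constraints

In this section we first bound the length of solutions. We then give configurations of distances that force the form of a string.

### Short solutions

**Lemma 1.** *For all strings $x_1,\dots,x_n$ and $K\ge1$, there are strings $x'_1,\dots,x'_n$ of length $O(n^3K^4)$ such that $\min(K,d(x_i',x_j'))=\min(K,d(x_i,x_j))$ for all $i,j$, and $x'_i=x_i$ whenever $|x_i|\le K$.*

*Proof.* Put $R=(n+1)K$, $\Lambda=(K+3)R$ and $\Lambda'=K\Lambda+2R$. We start with an observation.

(∗) Suppose that two strings contain copies of $F$ whose starting positions differ by at most $nK$, and that $|F|\ge K\ell+2R$. Then any alignment of cost below $K$ matches, without edits, a length-ℓ factor of the first copy to a factor of the second. The positions of these factors within $F$ differ by at most $R$.

Indeed, discard $R$ letters at each end of the first copy and choose $K$ disjoint factors of length ℓ in the rest. One of them contains no edit, and (E4) bounds its displacement.

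Join $i$ and $j$ if $d(x_i,x_j)<K$. Consider one connected component, with a rooted spanning tree. The tree edges use fewer than $nK$ edits in total. Suppose that the root has length at least $nK(2\Lambda'+1)$. Then some factor $B$ of the root, of length $2\Lambda'+1$, is touched by none of these edits. So $x_i=u_iBv_i$ throughout the component, and the lengths $|u_i|$ differ by at most $nK$. We shorten $B$ in all these strings, keeping their distances capped at $K$ unchanged.

*Case 1: $B$ has a factor $F$ of length Λ with a period $p\le R$.* Replace $F$ by its prefix $F^-$ of length $\Lambda-p$. Apply (∗) with $\ell=p$, before or after the replacement. Deleting the matched factor from both strings turns $F$ into $F^-$, and doubling it turns $F^-$ into $F$. Neither operation changes the cost of the alignment.

*Case 2: there is no such factor.* Write $B=B_1cB_2$ with $|B_1|=|B_2|=\Lambda'$, and delete the letter $c$. Apply (∗) to $B_1$ and to $B_2$ with $\ell=\Lambda$. Both displacements are zero, since a nonzero displacement would be a period. By (E1), the capped distance is $\min(K,\,d(u_i,u_j)+d(v_i,v_j))$ both before and after the deletion.

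Repeat in every component until all lengths are at most some $\Lambda''=O(n^2K^4)$. A component containing a string of length at most $K$ is never changed. Finally, prefix the strings of the $j$-th changed component with $a^{j(\Lambda''+K)}$. By (E3), all distances between components are then at least $K$. ∎

### Neighbours

Two strings are *adjacent* if their distance is 1. An adjacent pair is **thick** if it has five pairwise non-adjacent common neighbours.

**Lemma 2.**

1. *For letters $\alpha\ne\beta$, the common neighbours of $u\alpha v$ and $u\beta v$ are $u\alpha\beta v$, $u\beta\alpha v$, and the clique formed by $uv$ and the strings $u\gamma v$ with $\gamma\notin\{\alpha,\beta\}$.*
2. *In a thick pair, one string arises from the other by deleting a letter from a run of length at least 3.*

*Proof.* (1) A common neighbour of the same length differs from each string in one position, so it is some $u\gamma v$. A shorter one is a longest common subsequence, and a longer one is a shortest common supersequence. If two strings begin with the same letter, then so does each longest common subsequence and each shortest common supersequence. The same holds for last letters. We may therefore strip $u$ and $v$, which leaves $\varepsilon$, $\alpha\beta$ or $\beta\alpha$.

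(2) By (1), a pair of equal length is not thick. So let $x$ arise from $y$ by deleting a letter from a run of length ℓ. This run is unique, since deletions from different runs give different strings. Let $z$ be a common neighbour.

If $|z|=|y|$, then (1) applied to $y,z$ shows that $z$ arises from $y$ by a substitution in the run. Substitutions at the same position give adjacent strings. If $|z|=|x|$, then (1) applied to $x,z$ shows that $z$ arises from $y$ by deleting a letter that borders the run. Hence at most $\ell+2$ common neighbours are pairwise non-adjacent. ∎

**Example 1.** Take a triangle, and for each side add five new vertices joined to both ends of that side. The shortest-path metric of this 18-vertex graph is not realizable over any alphabet. All three sides would be thick, so each would join lengths of different parity.

### Forcing strings by distances

**Lemma 3 (prefix counts).** *For $x\in\{a,b\}^M$ and $0\le h\le M$, the edit distance between $x$ and $a^hb^{M-h}$ equals their Hamming distance, which is $M-h-|x|_b+2\,|x[1..h]|_b$.*

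*Proof.* Split $x=x_1x_2$ as in (E2). If $|x_1|\ge h$, then counting $b$'s gives
$$d(x_1,a^h)\ge|x[1..h]|_b,\qquad d(x_2,b^{M-h})\ge M-h-|x_2|_b\ge|x[h+1..M]|_a.$$
The sum of these bounds is the Hamming distance. The case $|x_1|\le h$ is symmetric. ∎

**Lemma 4 (interpolation).** *If $d(uv,y)+d(y,ua^nv)=n$, then $y=ua^jv$ with $j=d(uv,y)$.*

*Proof.* Some sequence of $n$ edits leads from $uv$ through $y$ to $ua^nv$. By (E3), each of them inserts an $a$. Such insertions preserve the other letters, and never shorten the possibly empty blocks of $a$'s that those letters delimit. Only one block is longer at the end, so all insertions go into that block. ∎

**Lemma 5 (join).** *If $d(y,uv)=k+l$, $d(y,ua^kv)=l$ and $d(y,ub^lv)=k$, then $y=uwv$, where $w$ consists of $k$ letters $a$ and $l$ letters $b$.*

*Proof.* Let $n=k+l$, which we may assume positive. For $0\le i\le|y|$, put
$$F(i)=d(u,y[1..i]),\qquad G(i)=d(v,y[i+1..|y|]).$$
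Both functions change by at most one per step, and $F+G\ge n$ by (E2). Call $i$ *tight* if $F(i)+G(i)=n$. Comparing lengths gives
$$F(i)+G(i)\ge\bigl|2i-(|u|+|y|-|v|)\bigr|,$$
so any two tight indices differ by at most $n$. Call a position $h$ *rising* if $h-1$ and $h$ are tight and $F(h)=F(h-1)+1$.

By (E2), there are $i\le j$ with $l=F(i)+d(z,a^k)+G(j)$, where $z=y[i+1..j]$. By (E5),
$$n\le F(i)+G(i)\le F(i)+(j-i)+G(j)\le l+\min(k,|z|_a)\le n.$$
Thus $|z|_a\ge k$ and $F(i)+(j-i)+G(j)=n$. For $i\le h\le j$, the upper bounds $F(h)\le F(i)+h-i$ and $G(h)\le G(j)+j-h$ sum to $n$, so both are equalities. Every position of $z$ is therefore rising.

Hence at least $k$ rising positions carry $a$. Likewise, at least $l$ carry $b$. Since tight indices differ by at most $n$, there are exactly $n$ rising positions, and they form an interval $[i_0+1,i_0+n]$. Now $F(i_0+n)=F(i_0)+n$ and $i_0+n$ is tight. So $F(i_0)=G(i_0+n)=0$, which proves the claim. ∎

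**Lemma 6 (doubling).** *If $d(y,ua^hb^hv)=d(y,ub^ha^hv)=h$ and $d(y,uv)=d(y,ubv)=2h$, then $y=ua^{2h}v$.*

*Proof.* Using only the first two equalities, we show that $y$ begins with $u$. Let $w_1=a^hb^hv$ and $w_2=b^ha^hv$. By Lemma 3, $d(w_1,w_2)=2h$.

For $i=1,2$, write $y=y_ir_i$ with $h=d(y_i,u)+d(r_i,w_i)$. By symmetry, assume $y_2=y_1z$ and $r_1=zr_2$. Write $w_1=z_0w'$ with $d(r_1,w_1)=d(z,z_0)+d(r_2,w')$. Then
$$\begin{aligned}
2h&=\bigl[d(y_1,u)+d(u,y_1z)\bigr]+d(z,z_0)+\bigl[d(w',r_2)+d(r_2,w_2)\bigr]\\
&\ge|z|+d(z,z_0)+d(w',w_2)\\
&\ge|z_0|+d(w',w_2)\;\ge\; d(w_1,w_2)=2h.
\end{aligned}$$
So equality holds throughout. Comparing lengths gives $d(w',w_2)\ge|z_0|$. Thus $|z_0|\le h$, and $z_0$ is a power of $a$.

Since $|z|+d(z,z_0)=|z_0|$, Lemma 4 shows that $z$ is a power of $a$. Since $d(y_1,u)+d(u,y_1z)=|z|$, the same lemma shows that $u$ is a prefix of $y_1z$, and hence of $y$.

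Strip $u$ and apply the same argument to the reversed strings. This gives $y=uwv$. The last two hypotheses say that $|w|=2h$ and that $w$ contains no $b$. Each of the $h$ edits from $a^hb^h$ to $w$ must then remove a $b$. As the lengths are equal, all are substitutions, so $w$ begins with $a^h$. In the same way, $w$ ends with $a^h$. ∎

## 6. The Ruler Construction

Lemmas 4–6 produce new strings between a known prefix $u$ and a known suffix $v$. In this section we obtain $u$ and $v$ from distances alone. For $w\in\{a,b\}^*$, write $\widehat w=a^4wb^4$.

**Lemma 7 (anchor).** *Let $f:\{a,b\}^{\le11}\to\Gamma^*$ preserve distances. After renaming letters and possibly reversing all images, there are $u,v$ such that $f(\widehat w)=uwv$ for $w\in\{\varepsilon,a,b,ab,ba\}$.*

*Proof.* Write $g(w)=f(\widehat w)$. The pairs $\{g(\varepsilon),g(a)\}$, $\{g(\varepsilon),g(b)\}$ and $\{g(a),g(ab)\}$ are thick. In each case, the witnesses are the images of the five single substitutions in the run that grows from length 4 to length 5.

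By Lemma 2, the adjacent strings $g(a)$ and $g(b)$ have lengths of equal parity. So $g(a)=u\alpha v$ and $g(b)=u\beta v$ with $\alpha\ne\beta$. The strings $g(\varepsilon)$, $g(ab)$ and $g(ba)$ are pairwise non-adjacent common neighbours of these two. Hence they consist of $u\alpha\beta v$, $u\beta\alpha v$ and one member of the clique in Lemma 2(1).

If $g(\varepsilon)$ is in the clique, then thickness gives $g(\varepsilon)=uv$, and the lemma follows.

Suppose instead that $g(\varepsilon)=u\gamma\gamma'v$ with $\{\gamma,\gamma'\}=\{\alpha,\beta\}$. By Lemma 2(2), $u$ ends with $\gamma\gamma$ and $v$ begins with $\gamma'\gamma'$. In $Y=u\gamma'\gamma v$, each of the two displayed letters is a run of length one. So $\{Y,g(a)\}$ is not thick, and $g(ba)=Y$. Then $g(ab)$ is in the clique, and thickness gives $g(ab)=uv$.

The strings $ab$ and $ba$ have the six common neighbours $a,b,aa,bb,aba,bab$. We reach a contradiction by showing that $uv$ and $Y$ have at most four.

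Suppose that deleting positions $i<j$ from $Y$ gives $uv$, and let $p=|u|$. If $j\le p$, then $\gamma=(uv)[p-1]=Y[p+1]=\gamma'$, which is false. So $j>p$. If $i\le p$, then $Y[h]=(uv)[h]=Y[h+1]$ for $i\le h<p$, so $i$ lies in the run containing position $p$.

Thus no deleted position lies to the left of that run. By symmetry, none lies to the right of the run containing position $p+3$. Every common neighbour therefore arises from $Y$ by a deletion in one of four runs. ∎

Let $M\ge2$ be a power of two and let $P\subseteq[1,M-1]$. The **ruler** $\mathcal R(M,P)$ consists of:

- $\varepsilon$, and $a^h$ and $b^h$ for $h=1,2,4,\dots,M$;
- $a^hb^h$ and $b^ha^h$ for $h=1,2,4,\dots,M/2$;
- $a^h$, $b^h$, $a^{M-h}$, $b^{M-h}$ and $a^hb^{M-h}$ for $h\in P$.

The **frame** $\mathcal F(M,P)$ consists of $\{a,b\}^{\le11}$ and the strings $\widehat w$ with $w\in\mathcal R(M,P)$. It has $O(|P|+\log M)$ members, each with at most 11 runs.

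**Theorem 1 (rigidity).** *Let $f:\mathcal F(M,P)\to\Gamma^*$ preserve distances. After renaming letters and possibly reversing all images, there are $u,v$ such that $f(\widehat w)=uwv$ for every $w\in\mathcal R(M,P)$.*

*Proof.* Take $u,v$ from Lemma 7, and call $w$ *placed* if $f(\widehat w)=uwv$.

Suppose that $a^k$ and $b^l$ are placed, where $k,l\ge1$, and that $a^kb^l$ is in the ruler. By Lemma 5, its image is $uwv$, where $w$ consists of $k$ letters $a$ and $l$ letters $b$. Since $d(w,ba)=d(a^kb^l,ba)>k+l-2$, the string $ba$ is not a subsequence of $w$. So $a^kb^l$ is placed. The same argument applies to $b^la^k$.

Starting from $h=1$, this places $a^hb^h$ and $b^ha^h$, and then Lemma 6 places $a^{2h}$ and, symmetrically, $b^{2h}$. By induction we reach $a^M$ and $b^M$. Lemma 4 places the remaining powers, and the previous paragraph places each $a^hb^{M-h}$. ∎

## 7. Reasoning for GGDs with Edit Distance

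We consider the following problems.

- *Realizability:* is a given matrix realizable?
- *Feasibility:* is a given set of edit constraints feasible?
- *Satisfiability:* does a set Σ of GGDs hold in some graph in which every source pattern has a match?
- *Implication:* does a GGD σ hold in every graph in which Σ holds?

### 7.1. Missing Differences

An instance of **Missing Differences** consists of integers $11\le k\le N$ and $e_1,\dots,e_r\in[1,N]$. A solution is a set $S\subseteq[1,N]$ of size $k$ in which no two elements differ by any $e_i$.

We reduce from tiling. A *tile system* consists of a finite set $T$, relations $H,V\subseteq T^2$, and a set of permitted tiles for each corner. The question is whether a $W\times W$ grid can be tiled with permitted corners, horizontal neighbours in $H$, and vertical neighbours in $V$. For one fixed tile system and $W$ in binary, this is NEXP-complete [15, Theorem 2.2]. With the system in the input and $W$ in unary, it is NP-complete [19]. (A prescribed first row can be forced from a corner by numbered copies of tiles.) We may assume $W\ge4$.

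**Lemma 8.** *Missing Differences is NEXP-hard with binary numbers, even for a fixed $r$. It is NP-hard with unary numbers.*

*Proof.* **From grids to sequences.** A *symbol* is a tuple $(\tau,\kappa,\rho,\pi,\varphi)$. It consists of a tile τ, a column type $\kappa\in\{\text{first},\text{inner},\text{last}\}$, a row type $\rho\in[0,3]$, a parity $\pi\in\mathbb Z_2$ and a phase $\varphi\in\mathbb Z_3$. If $\kappa\ne\text{inner}$ and $\rho\in\{0,3\}$, then τ must be permitted in the corresponding corner. A symbol is *initial* if $(\kappa,\rho)=(\text{first},0)$, and *final* if $(\kappa,\rho)=(\text{last},3)$.

Let $J=\{(0,1),(1,2),(2,2),(2,3)\}$. We define two relations on symbols, with primes marking the second symbol.

- $H'$ requires that $\varphi'=\varphi+1$, and that $\kappa=\text{last}$ exactly when $\kappa'=\text{first}$. If $\kappa=\text{last}$, it requires $(\rho,\rho')\in J$. Otherwise it requires $\rho'=\rho$ and $(\tau,\tau')\in H$.
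- $V'$ requires $\kappa'=\kappa$, $\pi'\ne\pi$, $(\rho,\rho')\in J$ and $(\tau,\tau')\in V$.

Put $n=W^2-1$. A *scan* is a sequence of symbols $t_0,\dots,t_n$ with $t_0$ initial, $t_n$ final, every $(t_i,t_{i+1})$ in $H'$, and every $(t_i,t_{i+W})$ in $V'$.

Reading a tiling row by row gives a scan. Conversely, in a scan, $t_W$ has types $(\text{first},1)$. The row type takes a step of $J$ exactly at symbols of column type first, so $t_W$ is the only such symbol among $t_1,\dots,t_W$. By $V'$, all rows have length $W$, and the scan gives a tiling.

**From sequences to integers.** Choose greedily integers $c^0_t\in[1,C_0]$, one for each symbol $t$, such that a sum of three of them determines the multiset of its terms. This takes polynomial time, with $C_0$ polynomial in the number of symbols. Put $c_t=c_t^0+3C_0\lambda_t$, where $\lambda_t$ is 2 for initial symbols, 0 for final symbols and 1 otherwise.

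Reducing modulo $3C_0$ shows that a sum of three codes $c_t$ still determines its terms. In particular, for $t\ne t'$, the difference $c_{t'}-c_t$ determines $(t,t')$.

Let $C=7C_0$ and $q=10C$. Call $q+c_{t'}-c_t$ *short*, with *label* $(t,t')$, if $(t,t')\in H'$. Set $k=n+1$ and $N=nq-5C_0+1$. We forbid the following differences:

1. every integer in $[1,3q+3C]$ that is neither short nor of the form $jq+c_{t'}-c_t$ with $j\in\{2,3\}$;
2. every integer $Wq+c_{t'}-c_t$ with $(t,t')\notin V'$.

For a fixed tile system, their number does not depend on $W$. All values are polynomial in $W$ and $|T|$.

A scan gives the set $\{iq+c_{t_i}:0\le i\le n\}$, whose span is at most $nq-5C_0$. Two elements that are $j$ places apart differ by $jq$, up to an error of at most $C$. So no difference of the first kind occurs. None of the second kind occurs either, since $t_i\ne t_{i+W}$ and their code difference determines the pair. A translate of this set is a solution.

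**From solutions to scans.** Let $S$ be a solution, and consider its $n$ gaps between consecutive elements. Each gap is short or at least $2q-C$. A sum of $j\in\{2,3\}$ consecutive short gaps is within $3C$ of $jq$ and is not forbidden. It therefore equals $jq+c_{p'}-c_p$ for some symbols $p,p'$.

For consecutive short gaps with labels $(t,t')$ and $(s,s')$, this gives the multiset equality $\{t',s',p\}=\{t,s,p'\}$. As $t\ne t'$ and $s\ne s'$, either $s=t'$ or $s'=t$. We call these a *forward* link and a *backward* link. The phases exclude having both.

Suppose that three consecutive short gaps have links of different kinds, and that the middle label is $(t,t')$. The outer labels are then $(s_1,t),(s_2,t)$ or $(t',s_1),(t',s_2)$. The three gaps sum to
$$3q\pm(c_t+c_{t'}-c_{s_1}-c_{s_2}).$$
The phases show that $s_1,s_2\notin\{t,t'\}$. So this sum is not of the form $3q+c_{p'}-c_p$, a contradiction.

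All links in a stretch of short gaps therefore have the same direction. The codes telescope, so a stretch of $j$ short gaps has total length at least $jq-C$. If $g\ge1$ gaps were not short, the span of $S$ would be at least
$$(n-g)q-(g+1)C+g(2q-C)>nq.$$
So all gaps are short. After reflecting $S$ if necessary, all links are forward. Then $S$ is a translate of $\{iq+c_{t_i}\}$, with every $(t_i,t_{i+1})$ in $H'$.

The bound on the span gives $c_{t_0}-c_{t_n}\ge5C_0$, which forces $t_0$ to be initial and $t_n$ to be final. The differences of the second kind enforce $V'$. Hence $t_0,\dots,t_n$ is a scan. ∎

### 7.2. Realizability and Feasibility

**Theorem 2.** *Over every finite or countable alphabet with at least two letters, realizability and feasibility are NEXP-complete with binary numbers and NP-complete with unary numbers.*

We first describe the strings used in the reduction. Fix an instance of Missing Differences, and put
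$$e_{r+1}=1,\qquad L=3k,\qquad s_i=Le_i,\qquad m=L(N+1).$$
Note that $s_i+k<m$. Let $M$ be the least power of two with $M\ge32(2r+3)m$.

For $|j|\le r+1$, put $z_j=M/4+8m(j+r+1)$, and let **zone** $j$ be the interval $z_j+[1,2m]$. All zones lie in $[M/4+1,M/2]$. Positions in different zones differ by more than $6m$.

For a *data set* $E\subseteq[1,2m]$ and $1\le i\le r+1$, we define three strings in $\{a,b\}^M$ by the positions of their $b$'s:

- $X(E)$ has $b$'s at $z_0+E$.
- $X_i(E)$ has $b$'s at $z_0+E$ and at the two *markers* $z_{\pm i}+[1,m]$.
- $X'_i(E)$ has $b$'s at $z_0+E$ and at the two markers $z_{\pm i}+s_i+[1,m]$.

The markers make a cheap alignment compare the data at displacement $s_i$.

**Lemma 9 (shift).** *Let $s=s_i$ and $\delta=d(X_i(E),X'_i(E'))$.*

1. *$2s\le\delta\le2s+|(E+s)\,\triangle\,E'|$.*
2. *If $\delta=2s$, then $E'=E+s$.*
3. *If $E=E'$ has $k$ elements, lies in one residue class modulo $L$, and is disjoint from $E+s$, then $\delta=2s+2k$.*

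*Proof.* For the upper bound, prefix $X_i(E)$ with $a^s$, delete its last $s$ letters, and correct the data by substitutions.

For the lower bounds, it suffices to consider an alignment of cost below $2m$. By (E4), it matches no $b$'s from different zones. Also by (E4), it matches some pair of $b$'s in the left markers and some pair in the right markers. Cut the alignment at these two pairs. The two left parts differ by $s$ in their number of $a$'s, and so do the two right parts. So the cost is at least $2s$ plus the cost of the middle part. This proves (1).

If the middle part costs zero, then the factors strictly between the markers are equal. This proves (2).

For (3), we show that the middle part costs at least $2k$. This is clear if no data letter $b$ is matched. Otherwise, suppose that the $j$-th element $e$ of $E$ is matched with the $j'$-th element $e'$ of $E'$. Within the middle part, the numbers of $a$'s before these two letters differ by
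$$|(e'-e-s)-(j'-j)|.$$
Here $e'-e-s$ is a nonzero multiple of $L=3k$, and $|j'-j|<k$. So the difference exceeds $2k$, and (E3) applies. ∎

*Proof of Theorem 2.* **Upper bounds.** Choose $K$ larger than all thresholds and all lengths of constants. Apply Lemma 1 to a solution together with the constants. This gives a solution whose length is polynomial in $K$ and the input size. Over an infinite alphabet, we also rename the letters absent from the constants so that they have small indices. Guessing this solution and computing its distances gives both upper bounds.

It remains to reduce Missing Differences to realizability.

**The intended strings.** For $A\subseteq[0,N+1]$, write $\langle A\rangle=\{Lj+1:j\in A\}$. Given a $k$-subset $S$ of $[1,N]$, we define $2r+4$ *payload strings*:
$$\begin{aligned}
y&=X(\langle S\rangle), & y_i&=X_i(\langle S\rangle), & y'_i&=X'_i(\langle S\rangle)\quad(1\le i\le r),\\
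g&=X(\langle[1,N]\rangle), & y_{r+1}&=X_{r+1}(\langle[0,N]\rangle), & y'_{r+1}&=X'_{r+1}(\langle[1,N+1]\rangle).
\end{aligned}$$
The first row will test the forbidden differences. The second will keep the data in one residue class modulo $L$.

Let $P$ consist of:

- the possible numbers of $b$'s, namely $k$, $N$, $k+2m$ and $N+1+2m$;
- the boundaries $z_0$ and $z_0+2m$ of zone 0;
- the marker boundaries $z_j$, $z_j+m$, $z_j+s_i$ and $z_j+s_i+m$, for $j=\pm i$ and $1\le i\le r+1$.

The numbers in the first item are below $M/4$. So no element of $P$ lies strictly between $z_0$ and $z_0+2m$.

The matrix Δ has one index for each member of the frame $\mathcal F(M,P)$. It also has one index for each payload string $x$, intended to be realized by $\widehat x$.

**The entries.** We show that, when $S$ is a solution, all distances can be computed without knowing $S$. By (E1), hats can be dropped when both strings have them. Below, $x$ is a payload string and $\beta=|x|_b$.

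(a) *Two frame strings.* We compute the distance from their run-length encodings.

(b) *A payload string and $w\in\{a,b\}^{\le11}$.* Since $k\ge11$, the string $x$ contains $(ab)^{11}$, and hence $w$, as a subsequence. So $d(\widehat x,w)=M+8-|w|$.

(c) *A payload string and a ruler string.* For ε and powers of a letter, use (E5). For $h\le M/4$,
$$d(x,a^hb^h)=d(x,b^ha^h)=M-h-\min(h,\beta).$$
The lower bound is (E4). The upper bound follows from (E1) and (E5), since $x$ begins and ends with $a^h$. The remaining ruler strings have length $M$ and two runs, so Lemma 3 applies, with the letters exchanged if necessary. Their run boundaries do not split zone 0, so the values do not depend on $S$.

(d) *Two payload strings, other than a pair $y_i,y'_i$.* Their data sets are nested, and their markers lie in different zones. Their Hamming distance is thus the total number of marker letters plus the difference of the data sizes. This is at most $5m$, so an optimal alignment matches $b$'s only within zone 0. By (E4), the edit distance equals the Hamming distance.

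(e) *A pair $y_i,y'_i$.* By Lemma 9, the distance is $2s_i+2k$ for $i\le r$, and $2L$ for $i=r+1$.

We define Δ by these values, whether or not a solution exists. It has $O(r+\log M)$ rows and entries of value $O(M)$, where $M=O(rkN)$. So it is computable in polynomial time in either encoding. If a solution exists, then Δ is realizable over $\{a,b\}$.

**From realizations to solutions.** Suppose that Δ is realized over any alphabet. By Theorem 1, we may assume that the index of $\widehat w$ is realized by $uwv$ for every ruler string $w$.

Consider a payload index whose intended number of $b$'s is β. Its string has distances $M$, β and $M-\beta$ from $uv$, $ua^{M-\beta}v$ and $ub^\beta v$, respectively. By Lemma 5, it is $u\xi v$ with $\xi\in\{a,b\}^M$ and $|\xi|_b=\beta$.

By Lemma 3, every prefix of ξ whose length is in $P$ has the intended number of $b$'s. These lengths cut $[1,M]$ into intervals. Apart from zone 0, each interval is intended to contain only $a$'s or only $b$'s. So ξ has the intended form $X(\cdot)$, $X_i(\cdot)$ or $X_i'(\cdot)$, with some data set of the intended size.

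Let $E$, $G$, $A$ and $A'$ be the data sets at the indices of $y$, $g$, $y_{r+1}$ and $y'_{r+1}$. Suppose that $\xi,\xi'\in\{a,b\}^M$ satisfy $d(\xi,\xi')=|\xi'|_b-|\xi|_b$. By (E3), every edit on a shortest path from ξ to ξ′ replaces an $a$ by a $b$. By (d), this applies at the index pairs
$$(y,y_i),\ (y,y_i')\ \ (i\le r),\qquad (y,g),\qquad (g,y_{r+1}),\ (g,y'_{r+1}).$$
Hence the indices of $y_i$ and $y_i'$ carry the same data set $E$ for every $i\le r$, and $E\subseteq G\subseteq A\cap A'$.

Lemma 9(2) gives $A'=A+L$. Since $|A|=N+1$ and $|G|=N$, all elements $e\in A$ except one satisfy $e-L\in A$. So $A$ is an arithmetic progression with difference $L$, and $G=A\cap A'$ is such a progression with $N$ terms. Thus $E=\{c+Lj:j\in S\}$ for some integer $c$ and some $k$-subset $S$ of $[1,N]$.

Finally, for $i\le r$, entry (e) and Lemma 9(1) give $|(E+s_i)\triangle E|\ge2k$. So $E$ and $E+s_i$ are disjoint, and no two elements of $S$ differ by $e_i$. Hence $S$ is a solution, and Lemma 8 completes the proof. ∎

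### 7.3. Varying Only the Thresholds

The experiments of [1] fix a GGD and vary its threshold. Feasibility can be hard even when the thresholds are all that varies.

**Theorem 3.** *For every finite alphabet with at least two letters, there is a fixed list of edit constraints with constants, with unspecified thresholds, whose feasibility is NEXP-complete when the thresholds are given in binary.*

*Proof.* Use the instances of Lemma 8 with fixed $r$. Introduce a variable for each payload string, and for each of the five ruler strings attached to each entry in the definition of $P$. The number of variables is fixed. We replace the rest of the frame by the constants ε and $ba$ and the letters of Γ.

For $h\ge1$, the string $c^h$ is the only string at distance $h$ from ε and from every letter other than $c$. Given the powers, Lemma 5 and the distance to $ba$ force $a^hb^{M-h}$, as in Theorem 1. Impose these equalities, together with the entries of Δ among the retained variables and ε.

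The proof of Theorem 2 now applies with $u=v=\varepsilon$, since its last part uses no other ruler string. Only the thresholds depend on the instance. ∎

### 7.4. Satisfiability and Implication

**Theorem 4.** *For GGDs with edit constraints and binary thresholds, over an alphabet with at least two letters, satisfiability is NEXP-hard and implication is coNEXP-hard. This holds for a single GGD whose source and target patterns are the same single vertex. Neither problem is in NP or in coNP.*

*Proof.* Let $Q[x]$ be a one-vertex pattern. Given Δ, let $\phi_\Delta$ consist of the constraints $d(x.A_i,x.A_j)=\Delta_{ij}$. The GGD
$$Q[x],\emptyset\to Q[x],\phi_\Delta$$
is satisfiable exactly when Δ is realizable. For a new property $B$, the GGD
$$Q[x],\phi_\Delta\to Q[x],\{d(x.B,\varepsilon)=0\}$$
follows from the empty set exactly when Δ is not realizable. Theorem 2 gives both hardness claims.

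The nondeterministic time hierarchy theorem gives NEXP ⊄ NP. If NEXP ⊆ coNP, then NEXP = EXP is closed under complement, so NEXP ⊆ NP, a contradiction. ∎

In particular, the coNP bounds stated in [1] for weakly acyclic satisfiability and for implication, which rely on a polynomial-time feasibility test, do not hold for edit distance with binary thresholds.

## 8. Conclusion and Future Work

We determined the complexity of the feasibility test behind reasoning on GGDs when the distance function is the unit-cost edit distance. Over every alphabet with at least two letters, it is NP-complete for unary thresholds and NEXP-complete for binary thresholds. The full hardness is already present when all pairwise distances are given and there are no constants.

Three questions remain open. Our matrices need logarithmically many strings to build the ruler, and we do not know whether matrices of a fixed order are already NEXP-hard. We do not know whether it is decidable that some positive multiple of a given matrix is realizable. Finally, our proofs use substitutions in an essential way, so the insertion–deletion distance needs a separate analysis.
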